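# Re-clustering with Few Migrations in Federated Learning: A Staircase Law for Waiting Time in Equal-Size Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning (FL) mechanisms such as FedCH group clients of similar speed into balanced synchronous clusters, and rebuild the clusters when speeds change. We ask how many clients must switch clusters to keep the time spent waiting for stragglers close to its minimum. Our model has $K$ clusters of exactly $m$ clients. Each client has one completion time, independent of its cluster, and each update changes one such time. For every fixed integer $h\ge2$, we prove that the best approximation ratio for the total waiting time is $\Theta(m^{1-1/h})$ when the amortized number of migrations per update lies between $C_hK^{1/h}$ and $c_hK^{1/(h-1)}$. All constants depend only on $h$. In particular, $O(K)$ migrations maintain the exact optimum, whereas $o(K)$ migrations force a ratio of $\Omega(\sqrt m)$. The lower bound holds for randomized strategies that know all updates in advance, and a deterministic online algorithm attains it. For the symmetric dissimilarity that FedCH minimizes, with link delays neglected, the same budget gives a ratio independent of $m$.

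**Index Terms**—*Hierarchical Federated Learning, Balanced Clustering, Straggler Effect, Recourse, Lower Bounds.*

## 1 Introduction

Edge devices differ widely in speed, and a synchronous round of federated learning (FL) lasts until its slowest participant finishes. Asynchronous aggregation [2] avoids this wait, but lets a single client move the global model. FedCH, proposed by Wang *et al.* [1], combines the two modes. It forms balanced clusters of clients with similar speeds, aggregates synchronously inside each cluster, and aggregates asynchronously across clusters. Since speeds drift, FedCH rebuilds the clusters periodically or when enough of them report stragglers. Its authors leave the best frequency of re-clustering open.

We study the more general question in which the server may move any clients at any time, and is charged for each client that it moves. Three difficulties arise. 1) *Exact balance.* One change of speed can shift every boundary of the optimal partition. 2) *A non-monotone optimum.* One change can also reduce the optimal cost sharply, so a partition that was just computed may become arbitrarily bad. 3) *One-sided cost.* A fast client in a slow cluster wastes only its own time, while a slow client in a fast cluster delays all $m-1$ other members.

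The first two difficulties are known from dynamic matching [7]–[9], which is the case $m=2$. The third appears only in larger clusters, and we show that it has a price polynomial in $m$. Throughout, clusters have exactly equal sizes, each client has one completion time, and migrations are amortized. Our contributions are the following.

1) For every integer $d\ge1$, we prove that a strategy with $1\le r\le K^{1/d}/(63d^2)$ migrations per update has waiting-time ratio at least $m^{d/(d+1)}/(10d)$. Randomization and knowledge of the future do not help.

2) For every integer $h\ge1$, we give a deterministic online algorithm with $O(h^2K^{1/h})$ migrations per update and ratio $O(hm^{1-1/h})$. For fixed $h\ge2$, this ratio matches the lower bound with $d=h-1$. As the budget falls below the orders $K,K^{1/2},K^{1/3},\dots$, the best ratio therefore climbs through the orders $m^{1/2},m^{2/3},m^{3/4},\dots$.

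3) For the clustering objective of FedCH without link delays, a variant of the algorithm has ratio $O(h)$ with the same budget. That objective and the waiting time share an optimal partition, yet they behave very differently when migrations are limited.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 proves the lower bound, and Section 5 presents the algorithm. Section 6 compares the results with periodic re-clustering, and Section 7 concludes.

## 2 Related Work

We review speed-based grouping in FL and the maintenance of solutions with few changes.

### 2.1 Cluster Construction

TiFL [3] divides clients into tiers by latency and samples from one tier in each round. FedCH [1] runs all clusters concurrently. It builds them by alternating Hungarian assignment with leader selection, in the manner of balanced $k$-means [4]. For static scalar times, sorting and cutting into full groups is a classical optimal rule in batch scheduling [5]. These works do not bound the number of clients that must move when times change.

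### 2.2 Clustering and Matching with Recourse

Consistent clustering [6] limits changes to the set of centers and places no constraint on cluster sizes. The closest work to ours concerns minimum-weight perfect matching, since the waiting time of a pair is the distance between its members.

Matuschke, Schmidt-Kraepelin and Verschae [7] give constant-factor algorithms for two stages. They replace a long alternating path by one edge, and the clusters that span a core in Section 5 play the same role. Bhore, Filtser and Tóth [8] give online algorithms with polylogarithmic recourse. They also show that recourse $r\ge2$ forces ratio $\Omega(\log n/(r\log r))$ for $n$ points on a line. We borrow from that lower bound the idea of successive batches that are too small to pay for undoing earlier decisions. De Berg, Schmidt-Kraepelin and Stef [9] study the trade-off on the line further, and prove that $o(\log n)$ changes per update give an unbounded ratio.

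These results concern pairs, where the cost is symmetric. To our knowledge, the dependence on cluster size for waiting time has not been studied, and no earlier lower bound gives a super-constant ratio at a polynomial migration budget.

## 3 Preliminaries

This section expresses the waiting time as an integral and then states the problem.

TABLE 1: Notation.

| Symbol | Definition |
|---|---|
| $K$, $m$, $N=Km$ | number of clusters, cluster size, number of clients |
| $c_i$ | completion time of client $i$ |
| $e_k$ | largest completion time in cluster $k$ |
| $n(x)$ | number of clients with $c_i\le x$ |
| $f(x)$ | number of clients waiting at $x$ |
| $\langle y\rangle$ | residue of the integer $y$ in $\{0,\dots,m-1\}$ |
| $\lVert y\rVert$ | $\min\{\langle y\rangle,\langle -y\rangle\}$ |
| $r$, $\rho$ | migration rate, approximation ratio |

### 3.1 Waiting Time in Balanced Clusters

**Assumption 1.** There are $N=Km$ clients, with $m\ge2$. A *partition* gives each client $i$ a label $\sigma(i)\in\{1,\dots,K\}$, and uses each label exactly $m$ times. The time $c_i$ is known to the server and does not depend on $\sigma$. All times lie in a known bounded range, normalized to $[0,1]$.

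If every cluster performs one round, the total waiting time is

$$W=\sum_{i=1}^N\big(e_{\sigma(i)}-c_i\big).\tag{1}$$

Let $W^*$ be its minimum over all partitions. Client $i$ *waits at* $x$ if $c_i\le x<e_{\sigma(i)}$. The *sorted partition* of a set whose size is a multiple of $m$ orders the set by time and cuts it into consecutive groups of $m$.

**Lemma 1.** Every partition satisfies

$$W=\int_0^1f(x)\,dx,\qquad f(x)\equiv n(x)\pmod m.\tag{2}$$

The sorted partition has $f(x)=\langle n(x)\rangle$. Hence $W^*=\int_0^1\langle n(x)\rangle\,dx$.

*Proof:* Client $i$ waits on an interval of length $e_{\sigma(i)}-c_i$. The difference $n(x)-f(x)$ counts the members of clusters with $e_k\le x$, so it is a multiple of $m$. Thus $f(x)\ge\langle n(x)\rangle$. In the sorted partition exactly $\lfloor n(x)/m\rfloor$ clusters have $e_k\le x$, which gives equality. □

The model also covers lost throughput. Suppose that the original times are bounded away from zero, and apply the increasing map $c\mapsto-1/c$ before normalizing. Then Eq. (1) is proportional to $\sum_i1/c_i-m\sum_k1/e_k$, the number of local rounds lost per unit time. Here $\sum_k1/e_k$ is the aggregation rate in the time constraint of [1, Eq. (14)].

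### 3.2 Problem Formulation

An *update* changes the time of one client. A *strategy* chooses an initial partition, and a partition after every update. Each change of a client's label is one *migration*.

**Definition 1.** A strategy has *rate* $r$ and *ratio* $\rho$ if the following hold for every input and every $t\ge0$:

1) the first $t$ updates cause at most $rt$ migrations;
2) the partition held after $t$ updates satisfies $W\le\rho W^*$.

For a randomized strategy, both conditions are required in expectation.

Our goal is to find the smallest ratio attainable at a given rate.

## 4 Lower Bound Analysis

**Theorem 1.** Under Assumption 1, let $d\ge1$ be an integer and let $1\le r\le K^{1/d}/(63d^2)$. Every strategy of rate $r$ has ratio

$$\rho\ge\frac{m^{d/(d+1)}}{10d}.\tag{3}$$

This holds even if the strategy is randomized and knows the whole input in advance.

The proof rests on the congruence in Eq. (2): if one client more than necessary waits at a point, then $m$ more do. We first force the waiting clients to wait only over short ranges. Each of them then makes it expensive for a client to wait over a longer range, so the restriction passes from one scale to the next. A last update makes the waits at the top scale unnecessary, and there are too many of them to remove.

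### 4.1 Construction of the Instance

Fix an integer $B\ge2$ with $3B^d\le K$, and a real $q\in(0,1/2]$.

A *level-0 block* is an undivided interval, also called a *level-0 gap*. For $j\ge1$, a *level-$j$ block* is an interval divided into $B$ equal *level-$j$ cells*. The first fraction $q$ of each cell is a level-$(j-1)$ block. The rest of the cell is its *gap*, which has level $j$. We take $[0,1]$ to be a level-$d$ block.

For $1\le j\le d$ there are $L_j=B^{d-j+1}$ level-$j$ cells, and we set $L_{d+1}=1$. Gaps of the same level have equal lengths. Their total lengths are

$$G_0=q^d,\qquad G_j=(1-q)q^{d-j}\quad(1\le j\le d).\tag{4}$$

The gaps have at most $3B^d$ endpoints. State $X_0$ places $m$ clients at each endpoint and all remaining clients at $1$. Thus $n(x)\equiv0\pmod m$ everywhere.

To *raise* a gap, we move one designated client, located at its right endpoint in $X_0$, to its left endpoint. This adds $1$ to $n(x)$ inside the gap and affects no other gap. For $1\le j\le d$, state $X_j$ is obtained from $X_{j-1}$ by raising all level-$j$ gaps. State $X_{d+1}$ is obtained from $X_d$ by moving one designated client from $0$ to $1$. Passing from $X_{j-1}$ to $X_j$ therefore takes $L_j$ updates.

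In $X_j$ with $j\le d$, the residue $\langle n(x)\rangle$ is $1$ on gaps of levels $1,\dots,j$ and $0$ elsewhere. In $X_{d+1}$, it is $m-1$ on level-0 gaps and $0$ elsewhere. By Lemma 1,

$$W^*(X_j)\le q^{d-j}\quad(1\le j\le d),\qquad W^*(X_{d+1})\le mq^d.\tag{5}$$

### 4.2 Cost of One Pass

**Lemma 2.** Let $\sigma_1,\dots,\sigma_{d+1}$ be any partitions, and let $W_j$ be the waiting time of $\sigma_j$ in state $X_j$. Let $u_j$ be the number of clients whose time or label differs between $(X_{j-1},\sigma_{j-1})$ and $(X_j,\sigma_j)$. Then

$$1\le\sum_{j=1}^{d}\frac{2u_{j+1}}{L_j}+\sum_{j=1}^{d}\frac{W_j}{mG_{j-1}}+\frac{W_{d+1}}{mG_d}.\tag{6}$$

*Proof:* All times are endpoints of gaps. A client therefore waits either throughout the interior of a gap or nowhere in it.

Call a level-$j$ cell $[a,b]$ *sealed* if, in $(X_j,\sigma_j)$, no client with time less than $a$ waits on its gap. Let $\varepsilon_j$ be the fraction of level-$j$ cells that are not sealed.

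The gap of a sealed cell has $n(x)\equiv1$ in $X_j$, so some client waits on it. Choose one as the *lower witness* of the cell, and choose a slowest member of its cluster as the *upper witness*. The lower witness has time in $[a,b)$, and the upper witness has time at least $b$.

Different sealed cells of one level have different lower witnesses, because their half-open intervals are disjoint. They also have different upper witnesses. Otherwise the lower witness of the left cell would wait on the gap of the right cell, which is sealed.

Call a sealed level-$j$ cell *intact* if both witnesses have the same times and labels in $(X_{j+1},\sigma_{j+1})$ as in $(X_j,\sigma_j)$. Its lower witness then still waits on its gap. Each client is a witness of at most two level-$j$ cells. Hence the fraction of level-$j$ cells that are not intact is at most $\varepsilon_j+2u_{j+1}/L_j$.

*First level.* In an unsealed level-1 cell, a client from the left waits on the cell's gap, and hence on the level-0 gap before it. There $f\ge1$ and $f\equiv0$, so $f\ge m$. This gives

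$$W_1\ge mG_0\,\varepsilon_1.\tag{7}$$

*Intermediate levels.* Let $1\le j<d$, and consider an unsealed level-$(j+1)$ cell in $(X_{j+1},\sigma_{j+1})$. A client from its left waits on every gap inside it. On the gap of an intact level-$j$ cell inside it, the lower witness waits as well, and these two clients are different. There $f\ge2$ and $f\equiv1$, so $f\ge m+1$. The unsealed level-$(j+1)$ cells contain a fraction $\varepsilon_{j+1}$ of all level-$j$ cells. Therefore

$$W_{j+1}\ge mG_j\Big(\varepsilon_{j+1}-\varepsilon_j-\frac{2u_{j+1}}{L_j}\Big).\tag{8}$$

*Last update.* In $(X_{d+1},\sigma_{d+1})$, the gap of an intact level-$d$ cell has $f\ge1$ and $f\equiv0$. Therefore

$$W_{d+1}\ge mG_d\Big(1-\varepsilon_d-\frac{2u_{d+1}}{L_d}\Big).\tag{9}$$

Divide Eqs. (7)–(9) by their factors $mG_j$ and add. The terms $\varepsilon_j$ cancel, which leaves Eq. (6). □

### 4.3 Amortized Migrations

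A strategy could save migrations while $X_1$ is being built and spend them later. We prevent this by repeating the cheaper transitions.

*Proof of Theorem 1:* Take $B=\lceil20d^2r\rceil$ and $q=\frac12m^{-1/(d+1)}$. Then $3B^d\le(63d^2r)^d\le K$, as required.

Define update sequences $S_j$ that start and end in $X_{j-1}$. The sequence $S_{d+1}$ moves to $X_{d+1}$ and back. For $j\le d$, the sequence $S_j$ moves to $X_j$, runs $B$ copies of $S_{j+1}$, and moves back. By induction, $S_j$ has $2(d+2-j)L_j$ updates. The input is $S_1$. It has $2(d+1)L_1$ updates and contains $L_1/L_j$ disjoint copies of $S_j$.

Choose a copy of $S_{d+1}$ uniformly at random, independently of the strategy. For each $j$, the copy of $S_j$ that contains it is also uniform, and we call it the chosen copy. For $j\le d$, let $\sigma_j$ be the partition held just before the chosen copy of $S_{j+1}$ begins. The state at that moment is $X_j$. Let $\sigma_{d+1}$ be the partition held after the first update of the chosen copy of $S_{d+1}$.

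All migrations between $\sigma_{j-1}$ and $\sigma_j$ occur in the chosen copy of $S_j$. Hence $\mathbb E u_j\le L_j+2(d+1)rL_j$. Since $L_j=BL_{j+1}$,

$$\mathbb E\sum_{j=1}^d\frac{2u_{j+1}}{L_j}\le\frac{2d\,(1+2(d+1)r)}{B}\le\frac{10d^2r}{B}\le\frac12 .$$

We also have $\mathbb EW_j\le\rho W^*(X_j)$. Take expectations in Eq. (6) and apply Eqs. (4) and (5). This gives

$$\frac12\le\frac{2d\rho}{mq}+2\rho q^d\le5d\rho\,m^{-d/(d+1)},$$

which is Eq. (3). □

## 5 Algorithm Design

The sorted partition is unstable because every cluster must begin after a global rank divisible by $m$. Our algorithm lets nested ranges of clients choose their own starting ranks modulo $m$, using only their own data. We first show how one range makes this choice, and then construct the clusters. We repeatedly use that $\langle\cdot\rangle$ and $\|\cdot\|$ are subadditive.

### 5.1 Offset Determination

Let $V$ be a bounded integer random variable. For an integer $\theta$, put $g(\theta)=\mathbb E\langle V-\theta\rangle$.

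**Definition 2.** $V$ is *regular* if every integer $\theta$ with $\mathbb E\|V-\theta\|\le m/20$ is congruent modulo $m$ to an integer $\theta'$ with $|V-\theta'|\le3m/4$ almost surely.

Let $\mu$ be the smallest integer with $\Pr(V\le\mu)\ge1/2$. For $\lambda\in[1,m]$, define the *offset* $\tau=\tau_\lambda(V)$ as the smallest integer satisfying

$$m\Pr(V\le\tau)+\tau\ge\mu+\lambda/2.\tag{10}$$

The median $\mu$ satisfies this inequality, so $\tau\le\mu$.

**Lemma 3.** If $|V-V'|\le1$ almost surely, then the medians of $V$ and $V'$ differ by at most $1$, and so do their offsets. If $V$ is regular, then every integer $\theta$ satisfies

$$\langle\tau-\theta\rangle\le\frac{20m}{\lambda}\,g(\theta),\qquad g(\tau)\le20\lambda\,g(\theta).\tag{11}$$

*Proof:* If $V'\le V+1$, then $\Pr(V'\le y+1)\ge\Pr(V\le y)$ for all $y$. Thus $\mu'\le\mu+1$, and $\tau+1$ satisfies Eq. (10) for $V'$. The first claim follows by symmetry.

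Both left sides in Eq. (11) are less than $m$, so we may assume $g(\theta)\le m/20$. Since $\|y\|\le\langle y\rangle$, regularity lets us replace $\theta$ by a congruent integer with $|V-\theta|\le3m/4$. Then

$$g(\theta)\ge\mathbb E(V-\theta)^++\frac m4\Pr(V<\theta).\tag{12}$$

In particular $\theta\le\mu$, since otherwise $g(\theta)\ge m/8$. The case $\theta=\tau$ is immediate, and two cases remain.

1) *$\tau<\theta\le\mu$.* Eqs. (10) and (12) give $g(\theta)\ge(\mu-\tau+\lambda/2)/4$. Hence $\langle\tau-\theta\rangle<m\le(8m/\lambda)g(\theta)$. Moreover, $g(\tau)\le g(\theta)+\theta-\tau\le5g(\theta)$.

2) *$\theta<\tau$.* Since $\Pr(V\ge\mu)\ge1/2$, Eq. (12) gives $g(\theta)\ge(\mu-\theta)/2\ge1/2$. Hence $\langle\tau-\theta\rangle\le2g(\theta)$. By the minimality of $\tau$,

$$m\Pr(V<\tau)<\mu-\tau+1+\lambda/2\le(2+\lambda)g(\theta).$$

Therefore $g(\tau)\le\mathbb E(V-\tau)^++m\Pr(V<\tau)\le(3+\lambda)g(\theta)$. □

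The first inequality in Eq. (11) will bound the cost of bridging over a range. The second will bound the cost inside it. The parameter $\lambda$ trades one for the other.

### 5.2 Algorithm for Cluster Construction

Fix $h\ge1$, and put

$$B=\lceil K^{1/h}\rceil,\qquad M_j=mB^j,\qquad\lambda_j=m^{1-j/h}.$$

We order clients by the key $(c_i,i)$, so that there are no ties.

#### 5.2.1 Interval Tree

Each node $u$ of a tree has an interval $I_u$ of keys, and the intervals of its children partition $I_u$. We also write $I_u$ for the corresponding range of times, and $|I_u|$ for its length. The root has height $h$ and covers all keys. Leaves have height $1$. An update *touches* $u$ if the old or the new key lies in $I_u$. It touches at most two nodes of each height.

To *build* a node of height $j\ge2$, we discard its descendants and cut its interval into as few intervals as possible with at most $M_{j-1}$ clients each. We then build these children recursively. The node is built again after it has been touched $M_{j-1}$ times. Consequently, a node of height $j$ always contains at most $2M_j$ clients and has at most $2B$ children.

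#### 5.2.2 Offsets and Cores

Let $u$ be a non-root node of height $j$ and depth $\ell=h-j$. Let $N_u$ be its number of clients, and let $n_u(x)$ be the number of them with time at most $x$. The node works in *phases* of $\lceil m/20\rceil$ touches. Its first phase begins when it is created.

At the start of a phase, choose an integer $z$ minimizing $\mathbb E\|n_u(x)-z\|$, where $x$ is uniform in $I_u$. Then choose an integer step function $k_u$ such that

$$V_u(x)=n_u(x)-mk_u(x)$$

satisfies $|V_u(x)-z|\le m/2$. During the phase $k_u$ stays fixed, so each touch changes $V_u$ by at most $1$ pointwise. If $|I_u|=0$, we set $V_u=0$ instead. The node maintains the offset $\tau_u=\tau_{\lambda_j}(V_u)$.

The node also maintains integers $s_u\equiv t_u\equiv\tau_u\pmod m$. Its *core* consists of the clients whose ranks within $I_u$ lie in $(s_u,t_u]$, and is empty if $t_u\le s_u$. Its *margins* are $s_u$ and $N_u-t_u$. At the start of a phase, both margins are chosen in $[3\ell m,3\ell m+m)$. During the phase, $s_u$ and $t_u$ change by the same amount as $\tau_u$. The core of the root contains all clients, and its offset and margins are $0$.

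By Lemma 3, a touch changes a margin by at most $2$. Since $2\lceil m/20\rceil\le m$, the margins at depth $\ell\ge1$ always lie in

$$[(3\ell-1)m,\ (3\ell+2)m].\tag{13}$$

The margins of a child are thus at least those of its parent, so its core is contained in the core of its parent. The size of each core is a multiple of $m$ and is constant during a phase.

The *own set* $O_v$ is the core of $v$ with the cores of its children removed. The own sets partition the clients, and their sizes are multiples of $m$. A leaf has at most $2mB$ clients. An internal node owns only clients in the margins of its children. By Eq. (13),

$$|O_v|\le12hBm.\tag{14}$$

The algorithm uses the sorted partition of each own set.

**Algorithm 1** Re-clustering with Nested Cores

1: Build the root and form the sorted partition of every own set;
2: **for** each update **do**
3: &emsp;Update $V_u$, $\tau_u$, $s_u$ and $t_u$ at every touched non-root node;
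4: &emsp;Re-sort the own set of every touched node, keeping its labels in the same order;
5: &emsp;From the root downwards, rebuild each node that is due, and re-cluster its core;
6: &emsp;Start a new phase at each node that is due, and re-cluster its own set and that of its parent;
7: **end for**

Lines 5 and 6 reuse the labels of the clients that they re-cluster. All functions involved have $O(N)$ steps, so each update takes polynomial time.

#### 5.2.3 Performance Analysis

**Theorem 2.** Under Assumption 1, for every integer $h\ge1$, Algorithm 1 has rate $O(h^2K^{1/h})$ and ratio at most $400hm^{1-1/h}$. The implied constant is absolute.

*Proof:* We bound the migrations, verify regularity, and then bound the waiting time.

*Migrations.* In Line 3, the endpoints $s_u,t_u$ move by at most $1$, and so does the local rank of every client other than the updated one. A touched core therefore gains or loses $O(1)$ clients, and an untouched core does not change. A node has at most two touched children. Hence each touched own set keeps its size and changes in $O(1)$ clients.

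The ranks of its other members shift by $O(1)$, so Line 4 relabels $O(1)$ clients in each of its clusters. By Eq. (14), this is $O(hB)$ migrations per touched node.

Rebuilding a node of height $j$ leaves its core unchanged and relabels at most $2M_j$ clients. We charge them to the preceding $M_{j-1}$ touches, at $2B$ each. A new phase relabels at most $24hBm$ clients. We charge them to the preceding $\lceil m/20\rceil$ touches, at $O(hB)$ each. An update touches at most $2h$ nodes, so the rate is $O(h^2B)$.

*Regularity.* After Line 6, let $V^0$ be the value of $V_u$ at the start of its current phase. Then $|V_u-V^0|\le m/20$. Suppose that $\mathbb E\|V_u-\theta\|\le m/20$. Then $\mathbb E\|V^0-\theta\|\le m/10$. The choice of $z$ gives $\mathbb E\|V^0-z\|\le m/10$, so $\|\theta-z\|\le m/5$. The representative $\theta'$ of $\theta$ nearest to $z$ satisfies

$$|V_u-\theta'|\le\frac m{20}+\frac m2+\frac m5=\frac{3m}4 .$$

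Thus $V_u$ is regular.

*Waiting time.* Let $\theta_u$ be $\tau_u$ plus the number of clients whose keys lie to the left of $I_u$. At the root, $\theta_u=0$. Fix a point $x$ that is not an endpoint of any node interval. Let $v_h,\dots,v_1$ be the nodes containing it, from the root to a leaf.

The core and the own set of any other node lie on one side of $x$. Let $a_j$ be the number of clients in the core of $v_j$ with time at most $x$, and put $a_0=0$. Applying Lemma 1 to each own set gives

$$f(x)=\sum_{j=1}^h\langle a_j-a_{j-1}\rangle .$$

Say that $x$ *splits* a core if the core has clients with times both at most $x$ and greater than $x$. If $x$ splits the core of $v_j$, then $a_j=n_{v_j}(x)-s_{v_j}\equiv n(x)-\theta_{v_j}$. Otherwise $a_j\equiv0$. If no core is split, then $f(x)=0$. Otherwise, since the cores are nested, the split cores are those of $v_h,\dots,v_k$ for some $k$, and

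$$f(x)=\sum_{j=k+1}^h\langle\theta_{v_{j-1}}-\theta_{v_j}\rangle+\langle n(x)-\theta_{v_k}\rangle .$$

In both cases, subadditivity yields

$$f(x)\le\sum_{j=2}^h\langle\theta_{v_{j-1}}-\theta_{v_j}\rangle+\langle n(x)-\theta_{v_1}\rangle.\tag{15}$$

Put $C_u(\theta)=\int_{I_u}\langle n(x)-\theta\rangle\,dx$. For a non-root node $u$ of height $j$, Lemma 3 gives

$$|I_u|\,\langle\theta_u-\theta\rangle\le\frac{20m}{\lambda_j}C_u(\theta),\qquad C_u(\theta_u)\le20\lambda_jC_u(0).\tag{16}$$

Both inequalities are trivial if $|I_u|=0$, and the second also holds at the root. For a node $v$ of height $j\ge2$, we sum over its children $u$:

$$\sum_u|I_u|\,\langle\theta_u-\theta_v\rangle\le\frac{20m}{\lambda_{j-1}}C_v(\theta_v)\le\frac{400m\lambda_j}{\lambda_{j-1}}C_v(0)=400m^{1-1/h}C_v(0).$$

At each height, the values $C_v(0)$ sum to $W^*$. Thus each of the first $h-1$ terms in Eq. (15) has integral at most $400m^{1-1/h}W^*$. By Eq. (16), the last term has integral at most $20\lambda_1W^*=20m^{1-1/h}W^*$. Adding these bounds proves the theorem. □

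For $h=1$, the algorithm keeps the sorted partition, so it is exact and has rate $O(K)$.

### 5.3 Extension to the FedCH Dissimilarity

Without link delays, and with the best leader chosen in each cluster, the objective of [1, Eq. (28)] is

$$D=\sum_{k=1}^K\ \min_{l:\sigma(l)=k}\ \sum_{i:\sigma(i)=k}|c_i-c_l|.\tag{17}$$

Choosing a new leader changes no label and is not counted as a migration.

**Theorem 3.** Under Assumption 1, run Algorithm 1 with each $\tau_u$ replaced by the median $\mu$ of $V_u$. The rate is $O(h^2K^{1/h})$, and $D$ is always at most $110h$ times its minimum.

*Proof:* The best leader is a median member. If $p_k(x)$ counts the members of cluster $k$ with time at most $x$, then $D=\int\sum_k\|p_k(x)\|\,dx$. This is at least $\int\|n(x)\|\,dx$, with equality for the sorted partition.

Let $V$ be regular, and put $\bar g(\theta)=\mathbb E\|V-\theta\|$. If $\bar g(\theta)>m/20$, then $\|\mu-\theta\|\le m/2\le10\bar g(\theta)$. Otherwise, choose the representative of $\theta$ with $|V-\theta|\le3m/4$. Then $|V-\theta|\le3\|V-\theta\|$, and $|\mu-\theta|\le2\mathbb E|V-\theta|\le6\bar g(\theta)$. In both cases,

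$$\|\mu-\theta\|\le10\bar g(\theta),\qquad\bar g(\mu)\le11\bar g(\theta).\tag{18}$$

By Lemma 3, a touch moves the median by at most $1$. The proof of Theorem 2 now applies with $\|\cdot\|$ in place of $\langle\cdot\rangle$, with $\sum_k\|p_k(x)\|$ in place of $f(x)$, and with Eq. (18) in place of Eq. (11). Each of the $h$ terms costs at most $110$ times the optimum. □

## 6 Performance Evaluation

Our evaluation is analytical. We first examine periodic re-clustering and then combine the bounds.

### 6.1 Comparison with Fixed Re-clustering

Consider the fixed re-clustering rule of [1] with an exact solver. It computes an optimal partition, for either $W$ or $D$, at the start and after every $T_b$ updates. It makes no migrations in between.

**Theorem 4.** Under Assumption 1, let $K\ge12$. If $T_b\ge2$, this rule has unbounded waiting-time ratio. If $T_b=1$, its rate is $\Omega(K)$.

*Proof:* Use the instance of Section 4.1 with $d=1$ and $B=\lfloor K/3\rfloor\ge4$, and start in $X_1$. For either objective, an optimal partition has no cluster with members on both sides of a gap where $n(x)\equiv0$. All cells are therefore sealed. Now move to $X_2$.

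If $T_b\ge2$, then $u_2=1$, and Eq. (9) gives $W_2\ge m/4$. Since $W^*(X_2)\le mq$ and $q$ can be arbitrarily small, the ratio is unbounded.

If $T_b=1$, no cluster of the new partition spans a level-1 gap, so no cell is intact. Hence $u_2\ge B/2$, and at least $B/2-1$ clients migrate. Alternating between $X_1$ and $X_2$ gives rate $\Omega(K)$. □

### 6.2 Summary of Results

Let $\rho^*(K,m,r)$ be the infimum of the waiting-time ratios attainable at rate $r$.

**Theorem 5.** There is an absolute constant $C\ge1$ such that, under Assumption 1, the following holds for every integer $h\ge2$. If

$$Ch^2K^{1/h}\le r\le\frac{K^{1/(h-1)}}{63h^2},$$

then

$$\frac{m^{1-1/h}}{10h}\le\rho^*(K,m,r)\le400h\,m^{1-1/h}.\tag{19}$$

This holds whether strategies must be deterministic and online, or may be randomized and know the future.

*Proof:* Apply Theorem 1 with $d=h-1$, and Theorem 2. □

Fix $\gamma>0$ with $1/\gamma$ not an integer, and let $K$ be large in terms of $\gamma$. At rate $K^\gamma$, the best ratio is then $\Theta(m^{1-1/\lceil1/\gamma\rceil})$, uniformly in $m$. Table 2 lists the first steps.

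TABLE 2: Best ratios at rate $K^\gamma$ for large $K$, with constants depending on $\gamma$.

| Range of $\gamma$ | Waiting time $W$ | Dissimilarity $D$ |
|---|---|---|
| $\gamma>1$ | $1$ | $1$ |
| $1/2<\gamma<1$ | $\Theta(m^{1/2})$ | $\Theta(1)$ |
| $1/3<\gamma<1/2$ | $\Theta(m^{2/3})$ | $\Theta(1)$ |
| $1/4<\gamma<1/3$ | $\Theta(m^{3/4})$ | $\Theta(1)$ |

For smaller budgets, take $d=\lceil\log_2m\rceil$ in Theorem 1. For fixed $m$ and $K\to\infty$, any rate $K^{o(1)}$ forces a waiting-time ratio of at least $m/(20\lceil\log_2m\rceil)$.

## 7 Conclusion

We have bounded how far re-clustering can reduce the straggler effect in equal-size clusters with scalar completion times. For each fixed $h\ge2$, an amortized budget between suitable multiples of $K^{1/h}$ and $K^{1/(h-1)}$ gives a best waiting-time ratio of $\Theta(m^{1-1/h})$. No choice of period, trigger or clustering routine improves this order.

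The ratio measures idle time against its minimum, and is not a ratio of total training times. The lower bound is informative only when $m$ is large compared with $h$, and the two sides of Eq. (19) differ by a factor $O(h^2)$. The dependence on a growing $h$, the effect of unequal cluster sizes, and link delays that depend on the leader remain open.
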